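\documentclass[11pt]{article}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}

\def\av{\mathbf a}
\def\gv{\mathbf g}
\def\uv{\mathbf u}
\def\vv{\mathbf v}
\def\wv{\mathbf w}
\def\xv{\mathbf x}
\def\yv{\mathbf y}
\def\zv{\mathbf z}
\def\Av{\mathbf A}
\def\Bv{\mathbf B}
\def\Iv{\mathbf I}
\def\Mv{\mathbf M}
\def\Xv{\mathbf X}
\newcommand{\Sigmav}{\boldsymbol{\Sigma}}
\newcommand{\Ic}{\mathcal{I}}
\newcommand{\Uc}{\mathcal{U}}
\newcommand{\Vc}{\mathcal{V}}
\newcommand{\Wc}{\mathcal{W}}
\newcommand{\Rb}{\mathbb{R}}
\newcommand{\bp}{\mathrm{bp}}
\newcommand{\Cov}{\mathrm{Cov}}

\title{Accuracy of Winsorized PCA: A Proof from a Single Moment}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the concentration theorem of Han, Kim and Jung for Winsorized Principal Component Analysis (WPCA). The theorem bounds the expected sine of the largest angle between the estimated and true principal subspaces for contaminated elliptical data. Its original proof imports an exponential moment inequality for sample covariance matrices, which rests on a covering argument. We estimate one polynomial moment instead, of order twice the dimension, using the multinomial theorem and the moments of a uniform unit vector. The theorem follows for all sample sizes, dimensions and radii, with the constant $2^8$ lowered to $2^6$. The linear algebra in the proof also yields the perturbation and breakdown bounds for WPCA.
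\end{abstract}

\section{INTRODUCTION}

Winsorization limits the influence of an observation by pulling it back to a ball of radius $r$. Applying Principal Component Analysis (PCA) afterwards gives Winsorized PCA (WPCA), which ranges from spherical PCA \citep{locantore} for small $r$ to ordinary PCA for large $r$. For elliptical densities, \citet{raymaekers} showed that such radial transformations keep the population principal subspaces. The main theorem of \citet[Theorem~1]{han} is a finite-sample guarantee. With $n$ observations of $p$ variables, of which a fraction $\epsilon$ is arbitrary, the expected error of WPCA is at most a term linear in $\epsilon$ plus a term proportional to $\sqrt{p/n}\vee(p/n)$.

The difficulty in that theorem is to bound the error of the winsorized sample covariance in operator norm without losing a factor that grows with $p$. \citet{han} quote an exponential moment bound for this norm \citep[Theorem~6.5]{wainwright}, convert it into a tail bound, and integrate the tail. The last two steps could be shortened by Jensen's inequality, but the work lies in the quoted theorem. That theorem needs a net of the sphere, a volume bound on its size, an approximation argument, and a moment generating function estimate at each point of the net. The proof in \citet[Theorem~4.6.1]{vershynin} likewise combines a net with Bernstein's inequality. \citet[Proposition~2]{zhivotovskiy} replaces the net by the variational formula for relative entropy, and keeps the subexponential estimate and the tuning of its parameter. The argument of \citet{vanhandel} uses a Gaussian comparison theorem and is for Gaussian data.

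We retain the reduction of \citet{han} to a covariance estimate, as well as their moment bound for a winsorized vector, which we reprove. None of the tools just listed turns out to be needed.

\textbf{Covariance concentration by counting.}
Let $\Mv$ be the symmetrized covariance error. In the expansion of $E(\uv'\Mv\vv)^{2p}$, the factorials in the moment bounds cancel those in the multinomial coefficients. All terms then obey the same bound, and it suffices to count them. Averaging over the unit vectors $\uv$ and $\vv$ recovers the operator norm within a factor of $4$ (Lemma~\ref{lem:cov}). Bounding a maximum on the sphere by a high moment is an idea found in \citet[Corollary~3.1]{barvinok}. The averaging inequality we use is the matrix case of \citet[Theorem~2.1(a)]{dartois}, who combine it with moment computations to bound norms of random tensors built from independent entries. For matrices it has a one-line proof, given below. It is well suited to WPCA because its only input, the moments of a uniform unit vector, is needed anyway to control winsorization.

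\textbf{Subspace recovery by symmetry.}
Exchanging two coordinates shows that winsorization preserves the target subspace. This is the part of \citet[Proposition~1]{raymaekers} that we need, and we prove it without assuming a density. Exchanging two matrices in the inequality of \citet{davis} gives the operator norm form of the variant of \citet{yu}, which \citet{han} derive from a matrix residual and Weyl's inequality. The resulting proof of Theorem~\ref{thm:main} quotes no concentration inequality and no perturbation theorem.

\textbf{Robustness from the same lemma.}
The perturbation lemma also gives Theorems~4 and~5 of \citet{han}, in slightly sharper form (Theorem~\ref{thm:robust}). This by-product plays no part in the main proof.

\section{WINSORIZED PCA}\label{sec:wpca}

Fix $r>0$ and $1\le d<p$. We write $\|\cdot\|$ for the Euclidean and operator norms, and $\wedge$ and $\vee$ for minimum and maximum. For $\xv\in\Rb^p$ put
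\[
\xv^{(r)}=\Big(1\wedge\frac{r}{\|\xv\|}\Big)\xv,\qquad \mathbf 0^{(r)}=\mathbf 0 .
\]
Given data $\Xv=[\xv_1,\dots,\xv_n]'$, WPCA returns the span $\Vc_d^{(r)}(\Xv)$ of $d$ leading orthonormal eigenvectors of
\[
\widehat\Sigmav^{(r)}(\Xv)=\frac1n\sum_{i=1}^n\xv_i^{(r)}\xv_i^{(r)\prime}.
\]
Ties may be broken by any measurable rule. The largest principal angle $\Theta(\Uc,\Wc)$ between two $d$-dimensional subspaces is symmetric in its arguments, and its sine is the greatest distance from a unit vector of $\Uc$ to $\Wc$. Equivalently,
\begin{equation}\label{eq:angle}
\sin\Theta(\Uc,\Wc)=\max\{\uv'\wv:\ \uv\in\Uc,\ \wv\in\Wc^\perp,\ \|\uv\|=\|\wv\|=1\}.
\end{equation}

\section{ACCURACY OF WINSORIZED PCA}\label{sec:accuracy}

Let $\xv\in\Rb^p$ have mean zero and covariance $\Sigmav$, with eigenvalues $\lambda_1\ge\dots\ge\lambda_p>0$. We assume that $\xv$ is \emph{elliptical}: the law of $\yv=\Sigmav^{-1/2}\xv$ is invariant under all orthogonal maps. The target $\Vc_d$ is the span of the $d$ leading eigenvectors of $\Sigmav$. We denote the eigenvalues of $\Sigmav^{(r)}=\Cov(\xv^{(r)})$ by $\lambda_1^{(r)}\ge\dots\ge\lambda_p^{(r)}$.

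The observed matrix $\Xv_\epsilon=[\xv_1,\dots,\xv_n]'$ has a set $\Ic_\epsilon$ of $\epsilon n$ contaminated rows, where $0\le\epsilon<1/2$. The rows outside $\Ic_\epsilon$ are independent copies of $\xv$. The rows in $\Ic_\epsilon$ are arbitrary, and their values may depend on the other rows.

\subsection{Concentration of the PC Subspace}

Write $\Theta_\epsilon^{(r)}=\Theta(\Vc_d^{(r)}(\Xv_\epsilon),\Vc_d)$ and $(2k-1)!!=(2k)!/(2^kk!)$.

\begin{thm}\label{thm:main}
Suppose that $\lambda_d>\lambda_{d+1}$, and let $\sigma\in(0,\infty]$ satisfy
\begin{equation}\label{eq:subg}
E(\vv'\yv)^{2k}\le(2k-1)!!\,\sigma^{2k}\qquad\text{for all unit vectors $\vv$ and all $k\ge1$.}
\end{equation}
Then $\lambda_d^{(r)}>\lambda_{d+1}^{(r)}$, and for all $n$, $p$ and $r$,
\begin{equation}\label{eq:main}
E[\sin\Theta_\epsilon^{(r)}]\le
\frac{2r^2\epsilon}{\lambda_d^{(r)}-\lambda_{d+1}^{(r)}}
+\frac{2^6\lambda_1\big(\frac{r^2}{p\lambda_p}\wedge\sigma^2\big)\big(\sqrt{\frac pn}\vee\frac pn\big)}{\lambda_d^{(r)}-\lambda_{d+1}^{(r)}}.
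\end{equation}
\end{thm}

The choice $\sigma=\infty$ is always allowed, and gives the first inequality in Theorem~1 of \citet{han}. A finite $\sigma$ gives their second, subgaussian inequality. In both cases $2^6$ takes the place of $2^8$. The full proof is in Section~\ref{app:accuracy}.

\section{ROBUSTNESS OF WINSORIZED PCA}\label{sec:robust}

Now let $\Xv_0$ be any fixed data matrix, and let $\Xv_\epsilon$ result from replacing $\epsilon n$ of its rows. As in \citet{han}, the breakdown point $\bp$ of WPCA at $\Xv_0$ is the least $\epsilon$ for which the largest principal angle between $\Vc_d^{(r)}(\Xv_\epsilon)$ and $\Vc_d^{(r)}(\Xv_0)$ can be brought arbitrarily close to $\pi/2$. For $2d\le p$, the strong breakdown point $\overline{\bp}$ is defined in the same way from the smallest principal angle.

\begin{thm}\label{thm:robust}
Let $\widehat\lambda_1^{(r)}\ge\dots\ge\widehat\lambda_p^{(r)}$ be the eigenvalues of $\widehat\Sigmav^{(r)}(\Xv_0)$. Put $\widehat\delta=\widehat\lambda_d^{(r)}-\widehat\lambda_{d+1}^{(r)}$ and $\widehat\Theta=\Theta(\Vc_d^{(r)}(\Xv_\epsilon),\Vc_d^{(r)}(\Xv_0))$. Then
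\begin{equation}\label{eq:pert}
\widehat\delta\,\sin\widehat\Theta\le2r^2\epsilon,\qquad
(\widehat\delta-r^2\epsilon)\sin\widehat\Theta\le r^2\epsilon .
\end{equation}
Moreover, assuming $2d\le p$ for the second inequality,
\begin{equation}\label{eq:bp}
\bp\ge\frac{\widehat\delta}{2r^2},\qquad
\overline{\bp}\ge\max_{j\le d}\frac{\widehat\lambda_j^{(r)}-\widehat\lambda_{d+j}^{(r)}}{2r^2}.
\end{equation}
\end{thm}

Theorem~5 of \citet{han} has $\widehat\delta-2r^2\epsilon$ where \eqref{eq:pert} has $\widehat\delta-r^2\epsilon$. Their Theorem~4 has averages over $j$ where \eqref{eq:bp} has the maximum. Both therefore follow from Theorem~\ref{thm:robust}.

\section{CONCLUSION}

The accuracy of WPCA can be established from a single moment of order $2p$. One formula for the uniform distribution on the sphere serves twice. Its upper estimate controls the moments of a winsorized observation, and its lower estimate turns an average over directions into an operator norm. We have not tried to optimize the constant or the dependence on $\lambda_1/\lambda_p$. Improving the latter would be of interest for spiked covariance models.

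\begin{thebibliography}{99}

\bibitem[Barvinok(2002)]{barvinok}
Barvinok, A. (2002). Estimating maximum by moments for functions on orbits. arXiv:math/0201020.

\bibitem[Dartois and McKenna(2026)]{dartois}
Dartois, S. and McKenna, B. (2026). A moment-based approach to the injective norm of random tensors. arXiv:2603.01342.

\bibitem[Davis and Kahan(1970)]{davis}
Davis, C. and Kahan, W. M. (1970). The rotation of eigenvectors by a perturbation. III. \emph{SIAM Journal on Numerical Analysis}, 7, 1--46.

\bibitem[Han et~al.(2025)]{han}
Han, S., Kim, K., and Jung, S. (2025). Subspace recovery in Winsorized PCA: Insights into accuracy and robustness. arXiv:2502.16391.

\bibitem[Locantore et~al.(1999)]{locantore}
Locantore, N., Marron, J. S., Simpson, D. G., Tripoli, N., Zhang, J. T., and Cohen, K. L. (1999). Robust principal component analysis for functional data. \emph{Test}, 8(1).

\bibitem[Raymaekers and Rousseeuw(2019)]{raymaekers}
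Raymaekers, J. and Rousseeuw, P. J. (2019). A generalized spatial sign covariance matrix. \emph{Journal of Multivariate Analysis}, 171, 94--111. arXiv:1805.01417.

\bibitem[van Handel(2017)]{vanhandel}
van Handel, R. (2017). Structured random matrices. In \emph{Convexity and Concentration}, 107--156. Springer.

\bibitem[Vershynin(2018)]{vershynin}
Vershynin, R. (2018). \emph{High-Dimensional Probability}. Cambridge University Press.

\bibitem[Wainwright(2019)]{wainwright}
Wainwright, M. J. (2019). \emph{High-Dimensional Statistics: A Non-Asymptotic Viewpoint}. Cambridge University Press.

\bibitem[Yu et~al.(2015)]{yu}
Yu, Y., Wang, T., and Samworth, R. J. (2015). A useful variant of the Davis--Kahan theorem for statisticians. \emph{Biometrika}, 102, 315--323.

\bibitem[Zhivotovskiy(2022)]{zhivotovskiy}
Zhivotovskiy, N. (2022). Dimension-free bounds for sums of independent matrices and simple tensors via the variational principle. arXiv:2108.08198.

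\end{thebibliography}

\appendix
\section{SUPPLEMENTARY MATERIAL}
\subsection{Technical details in Section~\ref{sec:accuracy}}\label{app:accuracy}
\subsubsection{Covariance concentration from one moment}

A standard Gaussian vector in $\Rb^p$ factors as $\gv=\|\gv\|\uv$, where $\uv$ is uniform on the unit sphere and independent of $\|\gv\|$. Since $E(\av'\gv)^{2k}=(2k-1)!!\,\|\av\|^{2k}$ and $E\|\gv\|^{2k}=p(p+2)\cdots(p+2k-2)$, every $\av\in\Rb^p$ satisfies
\begin{equation}\label{eq:sphere}
E(\av'\uv)^{2k}=c_k\|\av\|^{2k},\qquad c_k=\prod_{j=0}^{k-1}\frac{1+2j}{p+2j}.
\end{equation}
Comparing factor by factor, we get
\begin{equation}\label{eq:ck}
c_k\le\frac{(2k-1)!!}{p^k},\qquad
c_p\ge\prod_{j=0}^{p-1}\frac{1+j}{p+j}=\binom{2p-1}{p}^{-1}\ge4^{-p}.
\end{equation}

\begin{lem}\label{lem:cov}
Let $\zv_1,\dots,\zv_m\in\Rb^p$ be independent, with $E(\vv'\zv_i)^{2k}\le(2k-1)!!\,\tau^{2k}$ for all $i$, all unit vectors $\vv$ and all $k\ge1$. Then
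\[
E\Big\|\sum_{i=1}^m\big(\zv_i\zv_i'-E[\zv_i\zv_i']\big)\Big\|\le16\tau^2\sqrt{2p(m+p)}.
\]
\end{lem}

\begin{proof}
Let $(\tilde\zv_i)$ be an independent copy of $(\zv_i)$, and set $\Mv=\sum_i(\zv_i\zv_i'-\tilde\zv_i\tilde\zv_i')$. The sum in the statement equals $E[\Mv\mid\zv_1,\dots,\zv_m]$. By Jensen's inequality it suffices to bound $(E\|\Mv\|^{2p})^{1/(2p)}$.

Fix unit vectors $\uv$ and $\vv$. The variables $\xi_i=\uv'(\zv_i\zv_i'-\tilde\zv_i\tilde\zv_i')\vv$ are independent and symmetric, so their odd moments vanish. For even $l\ge2$, the Minkowski and Cauchy--Schwarz inequalities give
\[
E\xi_i^l\le2^lE\big[(\uv'\zv_i)^l(\vv'\zv_i)^l\big]\le2^l(2l-1)!!\,\tau^{2l}\le l!\,(4\tau^2)^l .
\]
Hence each of the $\binom{m+p-1}{p}$ terms of the multinomial expansion
\[
E(\uv'\Mv\vv)^{2p}=\sum_{\substack{k_1+\dots+k_m=p\\ k_i\ge0}}(2p)!\prod_{i=1}^m\frac{E\xi_i^{2k_i}}{(2k_i)!}
\]
is at most $(2p)!\,(4\tau^2)^{2p}$. As $(2p)!\binom{m+p-1}{p}=\prod_{j=1}^p(p+j)(m+j-1)$, we obtain
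\begin{equation}\label{eq:count}
E(\uv'\Mv\vv)^{2p}\le(4\tau^2)^{2p}\big(2p(m+p)\big)^p .
\end{equation}

Next fix $\Mv$, and let $\wv$ be a unit eigenvector for an eigenvalue of largest modulus. Then $\|\Mv\vv\|\ge|\wv'\Mv\vv|=\|\Mv\|\,|\wv'\vv|$ for all $\vv$. Averaging over independent uniform unit vectors $\uv$ and $\vv$, and using \eqref{eq:sphere} twice and then \eqref{eq:ck}, gives
\[
E_{\uv,\vv}(\uv'\Mv\vv)^{2p}=c_p\,E_{\vv}\|\Mv\vv\|^{2p}\ge c_p^2\|\Mv\|^{2p}\ge\big(\|\Mv\|/4\big)^{2p}.
\]
Taking the expectation over $\Mv$ and applying Fubini's theorem and \eqref{eq:count}, we conclude that $E\|\Mv\|^{2p}\le(16\tau^2)^{2p}\big(2p(m+p)\big)^p$.
\end{proof}

\subsubsection{Winsorized vectors and principal angles}

The statements of the next two lemmas are essentially known, as described in the introduction. We prove them so that the argument is complete.

\begin{lem}\label{lem:wins}
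Under the assumptions of Theorem~\ref{thm:main}, put $\tau^2=\lambda_1\big(\frac{r^2}{p\lambda_p}\wedge\sigma^2\big)$. Then:
\begin{enumerate}
\item[(a)] $E(\vv'\xv^{(r)})^{2k}\le(2k-1)!!\,\tau^{2k}$ for all unit vectors $\vv$ and all $k\ge1$;
\item[(b)] $\lambda_d^{(r)}>\lambda_{d+1}^{(r)}$, and the $d$ leading eigenvectors of $\Sigmav^{(r)}=E[\xv^{(r)}\xv^{(r)\prime}]$ span $\Vc_d$.
\end{enumerate}
\end{lem}

\begin{proof}
The event $\yv\ne\mathbf 0$ has positive probability, and conditionally on it $\yv/\|\yv\|$ is uniform on the sphere. Outside this event, $\xv^{(r)}=\mathbf 0$.

(a) Let $\av=\Sigmav^{1/2}\vv$, so that $\vv'\xv=\av'\yv$ and $\|\av\|^2\le\lambda_1$. Since $\|\xv\|\ge\sqrt{\lambda_p}\,\|\yv\|$, for $\yv\ne\mathbf 0$ we have both
\[
|\vv'\xv^{(r)}|\le|\av'\yv|
\qquad\text{and}\qquad
|\vv'\xv^{(r)}|\le\frac{r}{\sqrt{\lambda_p}}\,\frac{|\av'\yv|}{\|\yv\|}.
\]
Apply \eqref{eq:subg} to the first bound and \eqref{eq:sphere}--\eqref{eq:ck} to the second, and keep the smaller result.

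(b) Choose orthonormal coordinates in which $\Sigmav=\mathrm{diag}(\lambda_1,\dots,\lambda_p)$. Changing the sign of one coordinate preserves the law of $\xv^{(r)}$. Thus $\xv^{(r)}$ has mean zero and $\Sigmav^{(r)}$ is diagonal. Fix $j\le d<k$ and put $T=\sum_{l\ne j,k}\lambda_ly_l^2$. Exchanging $y_j$ and $y_k$ in the formula for the $k$th diagonal entry, and reading $0/0$ as $0$, we find
\begin{align*}
\Sigmav^{(r)}_{jj}&=E\bigg[\lambda_jy_j^2\wedge\frac{r^2y_j^2}{y_j^2+(\lambda_ky_k^2+T)/\lambda_j}\bigg],\\
\Sigmav^{(r)}_{kk}&=E\bigg[\lambda_ky_j^2\wedge\frac{r^2y_j^2}{y_j^2+(\lambda_jy_k^2+T)/\lambda_k}\bigg].
\end{align*}
Because $\lambda_j>\lambda_k$, each argument of the first minimum is at least the corresponding argument of the second. Both comparisons are strict when $y_jy_k\ne0$, which has positive probability. So each of the first $d$ diagonal entries exceeds each of the others.
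\end{proof}

\begin{lem}\label{lem:angle}
Let $\Av$ and $\Bv$ be symmetric, with eigenvalues $\alpha_1\ge\dots\ge\alpha_p$ and $\beta_1\ge\dots\ge\beta_p$. Let $\Uc$ and $\Wc$ be spanned by $d$ leading orthonormal eigenvectors of $\Av$ and $\Bv$, respectively, and put $s=\sin\Theta(\Uc,\Wc)$. Then
\[
s(\alpha_d-\beta_{d+1})\le\|\Av-\Bv\|
\qquad\text{and}\qquad
s(\alpha_d-\alpha_{d+1})\le2\|\Av-\Bv\|.
\]
\end{lem}

\begin{proof}
Let $\uv$ and $\wv$ attain the maximum in \eqref{eq:angle}. By maximality, the projection of $\wv$ onto $\Uc$ is $s\uv$, and the projection of $\uv$ onto $\Wc^\perp$ is $s\wv$. Since $\Av\uv\in\Uc$ and $\Bv\wv\in\Wc^\perp$,
\[
\|\Av-\Bv\|\ge\uv'(\Av-\Bv)\wv=s(\uv'\Av\uv-\wv'\Bv\wv)\ge s(\alpha_d-\beta_{d+1}).
\]
Exchanging $\Av$ and $\Bv$ gives $\|\Av-\Bv\|\ge s(\beta_d-\alpha_{d+1})$. Add the two inequalities and use $\beta_d\ge\beta_{d+1}$.
\end{proof}

\subsubsection{Proof of Theorem~\ref{thm:main}}

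\begin{proof}
The quadratic forms of $\xv_i^{(r)}\xv_i^{(r)\prime}$ and $\Sigmav^{(r)}$ take values in $[0,r^2]$ on the unit sphere. Hence $\|\xv_i^{(r)}\xv_i^{(r)\prime}-\Sigmav^{(r)}\|\le r^2$ for each of the $\epsilon n$ contaminated rows. By Lemmas~\ref{lem:wins}(b) and~\ref{lem:angle},
\begin{align*}
(\lambda_d^{(r)}-\lambda_{d+1}^{(r)})\sin\Theta_\epsilon^{(r)}
&\le2\big\|\widehat\Sigmav^{(r)}(\Xv_\epsilon)-\Sigmav^{(r)}\big\|\\
&\le2r^2\epsilon+\frac2n\Big\|\sum_{i\notin\Ic_\epsilon}\big(\xv_i^{(r)}\xv_i^{(r)\prime}-\Sigmav^{(r)}\big)\Big\|.
\end{align*}
By Lemma~\ref{lem:wins}(a), we may apply Lemma~\ref{lem:cov} with $m=(1-\epsilon)n\le n$. The expectation of the last term is therefore at most
\[
\frac{32\tau^2}{n}\sqrt{2p(n+p)}\le2^6\tau^2\Big(\sqrt{\frac pn}\vee\frac pn\Big).
\]
Dividing by the positive gap $\lambda_d^{(r)}-\lambda_{d+1}^{(r)}$ gives \eqref{eq:main}.
\end{proof}

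\subsection{Technical details in Section~\ref{sec:robust}}
\subsubsection{Proof of Theorem~\ref{thm:robust}}

\begin{proof}
Use the notation of Lemma~\ref{lem:angle} with $\Av=\widehat\Sigmav^{(r)}(\Xv_0)$ and $\Bv=\widehat\Sigmav^{(r)}(\Xv_\epsilon)$. The unchanged rows cancel in $\Av-\Bv$, leaving a difference of two positive semidefinite matrices of norm at most $r^2\epsilon$. Thus $\|\Av-\Bv\|\le r^2\epsilon$, and the min--max principle gives $|\alpha_j-\beta_j|\le r^2\epsilon$ for all $j$. Lemma~\ref{lem:angle} now yields \eqref{eq:pert}. Letting $\sin\widehat\Theta\to1$ in its first inequality gives the bound on $\bp$.

Suppose that strong breakdown occurs at level $\epsilon$, and take contaminated datasets along which the smallest principal angle tends to $\pi/2$. By compactness, we may assume that the matrices $\Bv$ and their ordered orthonormal eigenbases converge. The limit, again denoted by $\Bv$, satisfies $\|\Av-\Bv\|\le r^2\epsilon$, and its first $d$ eigenvectors lie in $\Uc^\perp$. For $j\le d$, every unit vector $\wv$ in the span of the first $j$ of them satisfies
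\[
\wv'\Av\wv\ge\beta_j-r^2\epsilon\ge\alpha_j-2r^2\epsilon .
\]
The $j$th largest eigenvalue of $\Av$ restricted to $\Uc^\perp$ is $\alpha_{d+j}$. The min--max principle therefore gives $\alpha_{d+j}\ge\alpha_j-2r^2\epsilon$, which is the bound on $\overline{\bp}$.
\end{proof}

\end{document}
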